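# On the Task Complexity of Representation Learning in Multi-task Bandits with Few Pulls per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-task bandit model of Russo and Proutiere, an arm pairs a representation with one of $H$ predictors, and one representation is optimal in every task. We ask whether it can be identified when each task may be sampled only $n$ times. Suppose it leads by $\Delta$ in every task. We show that $O(\min\{H^2\ln(1/\Delta),\ \Delta^{-1}\ln H\})$ pulls per task suffice. The first term is optimal up to an absolute constant as $\Delta\to0$, and the second as $H\to\infty$. Below the threshold, no number of tasks helps. We also determine the number of tasks in both regimes, up to a constant in the exponent. For small gaps it is $\exp(\Theta(H^2\ln^2K))$ with $K=1/(n\Delta^2)$, whereas the known change-of-measure bound is linear in $K$. The main step is a sharp lower bound on the degree of a polynomial whose sign compares two maxima.

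## 1 Introduction

One reason to share a representation is that each task supplies little data. Russo and Proutiere (2022) study best-arm identification for bandit tasks with a common optimal representation, and show how evidence about it adds up across tasks. Their learner may sample any task as often as it likes. In their clinical example, however, a task is a group of patients, and such a group can run out.

We therefore cap the number of pulls per task and ask two questions. How small can the cap be if tasks are plentiful? How many tasks does a given cap require?

With one predictor, the learner can simply pool rewards across tasks. With several, the value of a representation is a maximum over predictors. The maximizer changes from task to task, and a short task does not reveal it. Our answers are summarized below, with $K=1/(n\Delta^2)$. Corollary 1 gives the precise ranges.

| Regime | Least cap | Number of tasks |
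|---|---|---|
| One predictor | $1$ | $O(K)$ |
| Small gap | $\Theta(H^2\ln(1/\Delta))$ | $\exp(\Theta(H^2\ln^2K))$ |
| Many predictors | $\Theta(\Delta^{-1}\ln H)$ | $H^{\Theta(1/\Delta)}$ |

For fixed $H$, the cap can thus be exponentially smaller than the $\Delta^{-2}$ pulls needed to solve one task.

**Related work.** Russo and Proutiere (2022), and Du et al. (2023) for linear bandits, count the total number of pulls and impose no cap. Aliakbarpour et al. (2024) ask for the least task size in supervised metalearning. They obtain $k+2$ examples for halfspaces over a $k$-dimensional representation, using noiseless labels. For populations of coins, $n$ flips per coin determine the distribution of biases only to accuracy of order $1/n$ (Tian et al., 2017; Vinayak et al., 2019).

Our problem reduces to a question about threshold degree (Minsky and Papert, 1969). Beigel et al. (1995) used the rational approximation of Newman (1964) to sign-represent an intersection of $H$ thresholds with gap $\Delta$ in degree $O(H\ln H\ln(1/\Delta))$. Klivans and Servedio (2008) bounded the margin of this construction. Our first test combines it with a knockout tournament of varying precision, as in Feige et al. (1994).

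The closest lower bound is that of Sherstov (2009) for two majorities. It already yields the order $\ln(1/\Delta)$ for our degree problem when $H=2$. Sherstov (2014) treats disjunctions of many functions, and Bun and Juvekar (2026) treat the sign rank of intersections. Fixing one of our two maxima gives such a disjunction. By the upper bound of Beigel et al., that reduction cannot give more than $H\ln H\ln(1/\Delta)$, so the quadratic dependence on $H$ needs a different argument. For many predictors, we adapt an argument of Beigel (1994).

## 2 Model and assumptions

**Model.** There are $X$ tasks, $G\ge2$ representations and $H\ge2$ predictors. In each round, the learner selects $(x,g,h)$ and observes an independent Bernoulli reward of mean $\mu(x,g,h)$. For $0<\Delta\le1/4$, let $\mathcal M_\Delta$ be the set of models in which some $g^\star$ satisfies
$$\max_h\mu(x,g^\star,h)\ \ge\ \max_h\mu(x,g,h)+\Delta\qquad\text{for all }x\text{ and all }g\ne g^\star .$$
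This is the assumption of Russo and Proutiere with a known gap. We allow ties between predictors. Excluding them changes nothing, since the error probabilities below are continuous in $\mu$.

**Task complexity.** A policy has *budget* $n$ if it never samples a task more than $n$ times. It may randomize and interleave tasks adaptively. For $0<\delta<1/2$, it is $\delta$-PAC if $\mathbb P_\mu(\hat g\ne g^\star)\le\delta$ for all $\mu\in\mathcal M_\Delta$. We do not ask it to identify the predictors.

Let $X^\star(n)$ be the least $X$ for which a $\delta$-PAC policy with budget $n$ exists. Let $n^\star$ be the least $n$ with $X^\star(n)<\infty$. Throughout, $K=1/(n\Delta^2)$, and $c,C$ are positive absolute constants that may change between occurrences.

## 3 Task complexity lower bounds and the Signed-Vote algorithm

We first give the lower bounds, and then an algorithm that approaches them. Proofs are in the appendices.

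### 3.1 Task complexity lower bounds

From $n$ pulls of a task, the learner can estimate without bias only polynomials of degree at most $n$ in its means. To be useful, such a polynomial need not approximate the value of a representation. Since all tasks agree on $g^\star$, it is enough that its sign is always right.

To make this precise, consider one task and two representations with mean vectors $a,b\in[0,1]^H$. A *test* makes at most $n$ pulls and outputs a number in $[-1,1]$. Write $F(a,b)$ for its mean output. The *margin* of the test, or of any function $F$, is
$$\min_{(a,b)\in R}\ \min\{F(a,b),-F(b,a)\},\qquad R=\{(a,b)\in[0,1]^{2H}:\max a\ge\max b+\Delta\}.$$
Let $\gamma_n\ge0$ be the largest margin of a test with $n$ pulls. The following is a form of Le Cam's duality between tests and mixtures.

**Proposition 1.** *We have*
$$\frac{1-2\delta}{\gamma_n}\ \le\ X^\star(n)\ \le\ (G-1)\left\lceil\frac{2\ln(G/\delta)}{\gamma_n^2}\right\rceil ,$$
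*with $X^\star(n)=\infty$ if $\gamma_n=0$. Moreover, $n^\star=n^\star(H,\Delta)$ is the least degree of a polynomial with positive margin.*

Our main lower bound concerns gaps that are small relative to $H$.

**Theorem 1.** *Let $\lambda\ge C$.*

*(a) If $1/\Delta=H^\lambda$, then $n^\star\ge c\,H^{2-C/\ln\lambda}\ln(1/\Delta)$.*

*(b) If $K=H^\lambda$, then $\gamma_n\le\exp(-c\,H^{2-C/\ln\lambda}\ln^2K)$.*

The proof sets two facts against each other. A polynomial that compares maxima must be very small when many of the top coordinates nearly coincide. By extrapolation, it is then small wherever such a cluster lies, and $m$ clusters reduce it $m$ times over. On the other hand, any polynomial of degree $d$ admits $m$ clusters of width $w$ that reduce it by only $w^{O(d/m)}$. Together these facts give a factor $m^2$ in the degree for a factor $O(m)$ in the number of predictors.

A different obstruction appears when $H$ is large.

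**Theorem 2.** *(a) If $H\ge\Delta^{-3}$, then $n^\star\ge\ln H/(180\Delta)$.*

*(b) If $H/n\ge\Delta^{-3}$, then $\gamma_n\le16\,(n/H)^{1/(65\Delta)}$.*

**Differences with the uncapped problem.** The constraint for learning $g^\star$ in Theorem 1 of Russo and Proutiere is a sum of divergences over tasks. Give each arm $n/(GH)$ expected pulls. By Pinsker's inequality, each task then contributes at least $n\Delta^2/(GH)$. The constraint is therefore met once $X\ge GHK\,\mathrm{kl}(\delta,1-\delta)$, for every $n\ge1$. That bound compares the true model with one alternative at a time. It cannot detect the obstructions above, which come from mixtures of alternatives.

### 3.2 Algorithm

Signed-Vote takes a test of margin at least $\gamma>0$. It starts with an arbitrary incumbent and lets each other representation challenge the current incumbent once.

*(i) Sampling rule.* For each challenge, run the test on $\lceil2\gamma^{-2}\ln(G/\delta)\rceil$ unused tasks, with the incumbent in the role of $a$.

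*(ii) Stopping rule.* Stop after the $G-1$ challenges.

*(iii) Decision rule.* A challenger replaces the incumbent if the outputs have a negative sum. Return the last incumbent.

We use one of two tests.

**The tournament test.** Fix an odd integer $s\le\Delta^{-2}$, and put $\nu=\lceil\log_2(6/(\Delta\sqrt s))\rceil$.

A *duel* of arm $i$ against arm $i'$ makes $s$ pulls, each of a uniformly chosen one of the two arms. A pull scores $+1$ if it is a success of $i$ or a failure of $i'$, and $-1$ otherwise. The result $Y\in\{\pm1\}$ is the majority score.

Repeat arms so that each representation has $\bar H<2H$ of them, with $\bar H$ a power of two. Place them at the leaves of a complete binary tree, with $a$ on the left and $b$ on the right. The *depth* of a pair of leaves is that of their lowest common ancestor, and the root has depth $0$. The test has three steps.

1. For every pair of leaves, nominate a winner by a fair coin.
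2. Play the knockout tournament using these nominations. Set $\epsilon=1$ if the champion comes from the left, and $\epsilon=-1$ otherwise.
3. For every pair of depth $j$ and every $k=0,\dots,\nu+j$, run $2(j+1)$ duels of the nominee against the other arm. Each duel contributes a factor $(Y+2^{-k})/2$. Output $\epsilon$ times the product of all factors.

The test thus guesses all comparisons and uses its pulls only to weight the guess.

**The power test.** Choose one of the $2H$ arms uniformly and pull it $n_1=\lceil2\ln(2H)/\Delta\rceil$ times. If it fails $f$ times, output $2^{-f}$ for an arm of $a$ and $-2^{-f}$ for an arm of $b$.

### 3.3 PAC and task complexity analysis

**Theorem 3.** *Signed-Vote is $\delta$-PAC. Moreover:*

*(a) With $s=1$, the tournament test has positive margin and uses at most $n_0=64H^2\lceil\log_2(6/\Delta)\rceil$ pulls. If $n_0\le n\le\Delta^{-2}$, then for some $s$ it uses at most $n$ pulls and has margin at least $\exp(-CH^2\ln^2(HK))$.*

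*(b) The power test has margin at least $2^{-n_1}/(4H)\ge H^{-C/\Delta}$.*

Combining this with Section 3.1 gives the following rates.

**Corollary 1.** *Take $G=2$ and $\delta=1/4$ in the statements about $X^\star$.*

*(a) If $\ln(1/\Delta)\ge CH$, then $n^\star=\Theta(H^2\ln(1/\Delta))$. If $n\ge n_0$ and $\ln K\ge CH$, then $\ln X^\star(n)=\Theta(H^2\ln^2K)$.*

*(b) If $\ln(1/\Delta)/\ln H\to\infty$, then $n^\star\ge cH^{2-o(1)}\ln(1/\Delta)$. In this range, $n_0$ is optimal up to a factor $CH^{o(1)}$.*

*(c) If $H\ge\Delta^{-3}$, then $n^\star=\Theta(\Delta^{-1}\ln H)$. For fixed $\Delta$ and $\varepsilon>0$, all large $H$, and $n_1\le n\le H^{1-\varepsilon}$, we have $\ln X^\star(n)=\Theta(\Delta^{-1}\ln H)$.*

*The constants are absolute, except that the last lower bound depends on $\varepsilon$.*

When $H=1$, a single duel has margin at least $\Delta\sqrt s/3$, by (4) below. This gives the first row of the table.

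## 4 Examples

**Two pulls can be useless.** Let each task be one of the following two matrices, with equal probability. Rows are representations, and the entries of each row are shuffled independently.
$$\begin{pmatrix}0.60&0.30\\0.55&0.55\end{pmatrix},\qquad\begin{pmatrix}0.75&0.35\\0.70&0.20\end{pmatrix}.$$
The first representation leads by $0.05$ in every task. Yet in either row, an entry has mean $0.5$ and mean square $0.28375$, and the product of the two entries has mean $0.22125$. All four products across rows also have a common mean. Exchanging the rows therefore preserves all moments of degree at most two. No policy with budget two can detect the exchange, however many tasks it sees.

**The common optimum matters.** Suppose $g^\star$ is best only on average over random tasks. For even $n$, there are distributions $P_0,P_1$ on $[-1,1]$ with the same first $n$ moments and $\int|t|\,dP_1-\int|t|\,dP_0\ge c/n$ (Cai and Low, 2011). Give one representation the means $(1\pm t)/2$ with $t\sim P_1$. Give the other the same form with an independent $t\sim P_0$. The average gap is at least $c/(2n)$, and budget $n$ cannot tell the two apart. An average gap $\Delta$ thus requires $\Omega(1/\Delta)$ pulls per task for $H=2$. With a common optimum, $O(\ln(1/\Delta))$ suffice.

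## 5 Conclusion

A common optimal representation can be identified from tasks that are far too short to solve. We determined the least task length, and the logarithm of the number of tasks, in two regimes.

The bounds do not match when $H$ and $1/\Delta$ are polynomially related and $H<\Delta^{-3}$, and we leave that range open. The constants in Theorem 1 are large, and we have not optimized them or the dependence on $G$ and $\delta$. The results on the least cap are specific to Bernoulli rewards.

## A Lower bounds

### A.1 Proof of Proposition 1

The mean functions of tests form the convex hull of those of the finitely many deterministic decision trees with outputs $\pm1$. Each is a polynomial of degree at most $n$.

Conversely, take a nonzero polynomial of degree at most $n$. Sample one of its monomials with probability proportional to the modulus of its coefficient. Pull the corresponding arms, with multiplicity, and output the product of the rewards times the sign of the coefficient. The mean output is a positive multiple of the polynomial. Hence $\gamma_n>0$ exactly when some polynomial of degree at most $n$ has positive margin.

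If $F$ is the mean of a test, so is $(F(a,b)-F(b,a))/2$. Therefore
$$2\gamma_n=\max_F\min_{(a,b)\in R}\big(F(a,b)-F(b,a)\big).$$
By the minimax theorem, there is a distribution $\sigma$ on $R$ such that every test satisfies $\int F\,d\sigma-\int F\,d\bar\sigma\le2\gamma_n$. Here $\bar\sigma$ is $\sigma$ with $a$ and $b$ exchanged.

Fix a $\delta$-PAC policy with budget $n$. Draw the means of $g_1,g_2$ independently across tasks, from $\sigma$ in the first $j$ tasks and from $\bar\sigma$ in the rest. Set all other means to zero. Let $e_j=2\mathbb P(\hat g=g_1)-1$. Then $e_X-e_0\ge2(1-2\delta)$.

Simulating all tasks but the $j$th turns the policy into a test on that task, so $e_j-e_{j-1}\le2\gamma_n$. Summing over $j$ gives the lower bound. The upper bound is achieved by Signed-Vote (Appendix B.1). ∎

### A.2 Preliminaries

Degree always means total degree. We write $\|Q\|$ for the maximum of $|Q|$ on the closed complex unit polydisc. We use three classical inequalities for a univariate polynomial $p$ of degree at most $d$.

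- **(F1)** (Markov) If $|p|\le M$ on an interval of length $l$, then $|p'|\le2d^2M/l$ there.
- **(F2)** (Bernstein) If $|p|\le M$ on the unit circle, then $|p'|\le dM$ there.
- **(F3)** (Bernstein) If $|p|\le M$ on $[-1,1]$, then $|p(\zeta)|\le(2|\zeta|+1)^dM$ for all $\zeta\in\mathbb C$.

Cauchy's estimate for the homogeneous parts of a polynomial gives a fourth.

- **(F4)** If $|F|\le M$ on the polydisc of radius $1/\theta$, with $\theta\le1/2$, then the part of $F$ of degree at least $r$ has norm at most $2\theta^rM$.

**Lemma 1.** *Let $B\subset[-1,1]^N$ be a box with all sides at least $1/4$. If $\deg Q\le d$, then $\|Q\|\le e^{9d}\max_B|Q|$.*

*Proof.* Let $o$ be the center of $B$. Write a point of the polydisc as $o+x+\mathrm iy$, where $x,y$ are real vectors with entries in $[-2,2]$. The polynomial $p(s,t)=Q(o+(sx+ty)/32)$ is bounded by $\max_B|Q|$ on $[-1,1]^2$. Applying (F3) in each variable gives $|p(32,32\mathrm i)|\le65^{2d}\max_B|Q|$. ∎

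For a real polynomial $Q(a,b)$ with $a,b\in\mathbb R^k$, define its *defect* $D_L(Q)$ as the least $D\ge0$ such that, on $[-1,1]^{2k}$,
$$Q\ge-D\ \text{ if }\max a\ge\max b+e^{-L},\qquad Q\le D\ \text{ if }\max b\ge\max a+e^{-L}.$$
Our induction uses the following statement.

> $\mathsf P(k,L,r,A)$: every real polynomial in these $2k$ variables of degree less than $r$ satisfies $\|Q\|\le e^{Ar}D_L(Q)$.

Here $r\ge1$ and $A\ge0$ are real. We have
$$\mathsf P(k,L,r,A),\quad k\le H,\quad2\Delta\le e^{-L}\le1\quad\Longrightarrow\quad n^\star(H,\Delta)\ge r.\tag{1}$$
Indeed, take a polynomial with positive margin. Identify its surplus variables with $a_1$ and $b_1$, and rescale $[0,1]$ to $[-1,1]$. The result is nonzero and has defect zero, so its degree is at least $r$.

### A.3 Two predictors

The next lemma is a quantitative continuous counterpart of Sherstov's bound for two majorities. Its proof looks for a dominant monomial, a device from the theory of amoebas (Purbhoo, 2008).

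**Lemma 2.** *For $L\ge1000$, $\mathsf P(2,L,L/1000,2L)$ holds.*

*Proof.* Let $Q$ have degree $d<r=L/1000$. Fix $b\in[-1/2,1/2]^2$, put $\beta=\max b$, and write
$$p(x,y)=Q(\beta+x,\beta+y,b)=\sum p_{ij}x^iy^j,\qquad\bar p=\max|p_{ij}|.$$
We claim that $\bar p\le3e^{dL}D_L(Q)$. Assume $\bar p>0$. For the nonzero coefficients, set $\phi_{ij}(s,t)=\ln|p_{ij}|+is+jt$ and $\phi=\max\phi_{ij}$.

Let $o$ be the center of $S=[-L,-3]^2$. Let $u=(s,t)$ maximize $\phi(u)-|u-o|^2/80$ over $[-L-3,0]^2$. Since $\phi(u)\le\ln\bar p$ and $\phi(o)\ge\ln\bar p-dL$, we have
$$|u-o|^2\le80dL<(L-3)^2/4.$$
Thus $u\in S$.

By maximality, the average of $\phi$ over the four points $u+(\pm3,\pm3)$ is at most $\phi(u)+18/80$. Let $(i_0,j_0)$ attain $\phi(u)$. The function $\phi-\phi_{i_0j_0}$ is nonnegative and has sum at most $0.9$ over these points, so it is at most $1$ at each. Choosing the appropriate point for each $(i,j)$ gives
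$$\phi_{ij}(u)\le\phi(u)+1-3|i-i_0|-3|j-j_0|.$$

Now consider the four points $(\pm e^s,\pm e^t)$. There, the monomials other than $(i_0,j_0)$ have total modulus at most
$$e\,(\coth^2(3/2)-1)\,e^{\phi(u)}<\tfrac23e^{\phi(u)}.$$
So at all four points $p$ has the sign of one fixed monomial, and $|p|\ge\bar pe^{-dL}/3$. A monomial is negative at an even number of these points, whereas $\max a-\max b$ is negative at exactly one. One sign is therefore wrong, which proves the claim.

On $[-1/2,1/2]^4$ we have $|x|,|y|\le1$, so $|Q|\le3(d+1)^2e^{dL}D_L(Q)$. By Lemma 1,
$$\|Q\|\le3e^{(L+11)d}D_L(Q)\le e^{2Lr}D_L(Q).\qquad∎$$

### A.4 From few predictors to many

**Lemma 3 (clustering).** *Let $m\ge5$ be an integer, $\ell\ge m^2$ and $w=e^{-\ell}$. Let $Q(a,b)$ have degree at most $d$, with $a,b\in\mathbb C^{8mk}$. There are a point $z$ of the unit polydisc and disjoint sets of coordinates $B_1,\dots,B_m$ such that:*

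- *each $B_j$ has $k$ coordinates of $a$ and $k$ of $b$;*
- *for each $j$, the $z_i$ with $i\in B_j$ lie within $w$ of one point of $[-1/2,1/2]$;*
- *$|Q(z)|\ge e^{-11d\ell/m}\|Q\|$.*

*Proof.* Assume $Q\ne0$. Choose $4m$ *centers* in $[-1/2,1/2]$, spaced $1/(4m)$ apart, and put $\alpha=d/(4mk)$.

*Fixing one variable.* Let $P$ have degree at most $d$ and norm $1$. Let $I$ be a set of $4mk$ of its variables, and $E$ a set of $m$ centers. We show that some variable in $I$ can be fixed within $w$ of a center in $E$ so that the remaining polynomial has norm at least $e^{-7\alpha\ell/m}$.

The norm of $P$ is attained at a point $z$ with all $|z_i|=1$. Let $\alpha_i=\operatorname{Re}(z_i\partial_iP(z)/P(z))$. This is the outward radial derivative of $\ln|P|$ in coordinate $i$, so $\alpha_i\ge0$. Applying (F2) to $t\mapsto P(tz)$ gives $\sum_i\alpha_i\le d$. Choose $i\in I$ with $\alpha_i\le\alpha$. Let $f$ be $P$ as a function of this variable, with the others fixed at $z$.

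By Hadamard's three-circle theorem, $\psi(\tau)=\ln\max_{|y|=e^\tau}|f(y)|$ is convex. Also $\psi(0)=0$ and $\psi(\tau)\ge\ln|f(e^\tau z_i)|=\alpha_i\tau+o(\tau)$. Hence $\psi(\tau)\ge\alpha_i\tau$ for $\tau<0$, and
$$\max_{|y|=3/4}|f(y)|\ge(3/4)^\alpha.\tag{2}$$

Let $e^{-\omega}$ be the maximum of $|f|$ on the discs of radius $w$ about the centers in $E$. Consider the Blaschke product
$$\beta(y)=\prod_{\zeta\in E}\frac{y-\zeta}{1-\zeta y}.$$
Its modulus is $1$ on the unit circle and at most $(10/11)^m$ on $|y|=3/4$. On the boundaries of the small discs, it is at least $w(16m)^{-m}\ge e^{-2\ell}$.

The function $\ln|f|-\frac{\omega}{2\ell}\ln|\beta|$ is subharmonic on the unit disc with the small discs removed. It is nonpositive on the boundary, and hence inside. On $|y|=3/4$, this and (2) give
$$\frac{\omega m}{2\ell}\ln\frac{11}{10}\le\alpha\ln\frac43 .$$
So $\omega\le7\alpha\ell/m$, as required.

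*Building the clusters.* Apply this step repeatedly, renormalizing each time. First fix variables of $a$, always near a center that holds fewer than $k$ of them, until $2m$ centers hold $k$. This takes at most $4mk$ steps. Then fix variables of $b$ near those $2m$ centers in the same way, until $m$ of them hold $k$. This takes at most $2mk$ steps.

At every step, at least $m$ centers and $4mk$ variables of the required kind are available. The logarithm of the norm falls by at most $6mk\cdot7\alpha\ell/m\le11d\ell/m$ in total. Choose the remaining variables to attain the norm. ∎

**Lemma 4 (amplification).** *Let $m\ge10$ be an integer and $\ell\ge\max\{2A,m^2\}$. Then*
$$\mathsf P(k,L,r,A)\ \Longrightarrow\ \mathsf P\big(8mk,\ L+\ell,\ m^2r/100,\ 100\ell/m\big).$$

*Proof.* Let $\|Q\|=1$ and $d=\deg Q<m^2r/100\le\ell r/100$. Put $D=D_{L+\ell}(Q)$ and $w=e^{-\ell}$. We must show that $D\ge e^{-m\ell r}$.

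Take $B_1,\dots,B_m$ from Lemma 3. Obtain $Q_j$ from $Q$ by substituting $u_i+w\xi_h$ for each coordinate $h\in B_i$ with $i\le j$. The $u_i$ and $\xi_h$ are new variables. Each $Q_j$ is real and has degree at most $d$. Let $M_j=\|Q_j\|$. Then $M_0=1$, and Lemma 3 gives
$$M_m\ge e^{-0.11\,m\ell r}.\tag{3}$$

Fix $j\ge1$. Consider the real box in which $u_j\in[1/4,1/2]$, every $\xi_h\in[-1,1]$, and every other variable of $Q_j$ lies in $[-1/2,-1/4]$. By Lemma 1, $|Q_j|\ge e^{-9d}M_j$ at some point of this box. Freeze all variables there except $(\xi_h)_{h\in B_j}$. This gives a real polynomial $F$ in $2k$ variables with three properties:

- $\|F\|\ge e^{-9d}M_j$.
- $D_L(F)\le D$, because on the box both maxima are attained in $B_j$.
- $|F|\le M_{j-1}$ on the polydisc of radius $1/(2w)$, because $|u_j+w\xi_h|\le1$ there.

Let $T$ be the part of $F$ of degree less than $r$. By (F4), $\|F-T\|\le\eta:=2(2w)^rM_{j-1}$, so $D_L(T)\le D+\eta$. Applying the hypothesis to $T$ yields $\|F\|\le e^{Ar}(D+2\eta)$. Since $9d+Ar\le0.59\,\ell r$ and $\ell\ge100$,
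$$M_j\le e^{0.59\ell r}\big(D+4(2w)^rM_{j-1}\big)\le e^{\ell r}D+e^{-\ell r/3}M_{j-1}.$$
Iterating gives $M_m\le2e^{\ell r}D+e^{-m\ell r/3}$. With (3), we obtain
$$D\ge\tfrac14e^{-0.11m\ell r-\ell r}\ge e^{-m\ell r}.\qquad∎$$

### A.5 Proof of Theorem 1

**Part (a).** Put $L=\ln(1/\Delta)=\lambda\ln H$ and $L_0=L/18$. For large $\lambda$, Lemma 2 gives $\mathsf P(2,L_0,L_0/1000,2L_0)$. Define
$$J=\left\lceil\frac{4\ln H}{\ln\lambda}\right\rceil,\qquad m=\left\lfloor\frac{(H/2)^{1/J}}8\right\rfloor\le\lambda^{1/4}.$$

If $m<400$, then $H\le2\cdot3200^J$, and (1) gives $n^\star\ge L_0/1000$.

If $m\ge400$, apply Lemma 4 a total of $J$ times, with $\ell_j=2^{3-j}L_0+m^2$ at step $j$. Its condition holds because $\ell_1\ge4L_0$ and $200\ell_j/m\le\ell_j/2\le\ell_{j+1}$. The final number of predictors is $2(8m)^J\le H$. Since $J\le3\ln H$, the final gap exponent is at most
$$9L_0+Jm^2\le L/2+3\sqrt\lambda\ln H\le L-\ln2$$
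for large $\lambda$. So (1) gives $n^\star\ge(m^2/100)^JL_0/1000$. Moreover, $H\le2(16m)^J$.

In both cases,
$$n^\star\ge c\,3200^{-2J}H^2L\ge c\,H^{2-65/\ln\lambda}L .$$

**Part (b).** Let $F$ be the mean of a test with margin $\gamma_n$. For complex $\theta$ with $|\theta|\le1/(2\sqrt n)$,
$$|\tfrac12+\theta|+|\tfrac12-\theta|\le\sqrt{1+4|\theta|^2}\le\sqrt{1+1/n}.$$
By induction along a decision tree, $|F|\le(1+1/n)^{n/2}<2$ whenever every argument is within $1/(2\sqrt n)$ of $1/2$.

Put $w=K^{-1/4}\le1/16$ and $r=n^\star(H,w)\ge1$. Let $Q(\xi)=F(\frac12\mathbf 1+w\xi/(2\sqrt n))$. By (F4), $Q$ is within $4w^r$ of a polynomial of degree less than $r$ on $[-1,1]^{2H}$.

Rescale this cube to $[0,1]^{2H}$. A gap $w$ there corresponds to a gap $w^2/\sqrt n=\Delta$ in the means, so $Q$ has margin at least $\gamma_n$ for gap $w$. By Proposition 1, the approximating polynomial cannot have positive margin. Hence $\gamma_n\le4w^r\le K^{-r/8}$. Bounding $r$ by part (a), with $\lambda/4$ in place of $\lambda$, completes the proof. ∎

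### A.6 Proof of Theorem 2

As in Beigel (1994), we show that each forced change of sign increases the size of the polynomial. Let $F$ be the mean of a test with $n$ pulls and margin $\gamma>0$. Put $M(u)=\max_{[0,u]^{2H}}|F|$, so that $M(\Delta)\ge\gamma$ and $M(1)\le1$.

Fix $u\in[\Delta,1-\Delta]$ and a point $(a,b)$ attaining $M(u)$. Suppose $F(a,b)=-M(u)$; the other case is symmetric. Let $q(t)$ be the mean output when each $a_h$ is independently replaced by $u+\Delta$ with probability $t$. Then $\deg q\le n$, and $|q|\le M(u+\Delta)$ on $[0,1]$. Every single replacement makes $F$ positive, so
$$q'(0)\ge HM(u).$$

**Part (a).** By (F1), $M(u+\Delta)\ge\frac H{2n^2}M(u)$.

Suppose $n\le H^{2/5}/2$. Iterating from $u=1/2$ for $\lfloor1/(2\Delta)\rfloor$ steps gives $M(1)\ge H^{1/(20\Delta)}M(1/2)$. Lemma 1 gives $M(1)\le e^{9n}M(1/2)$. Hence $n\ge\ln H/(180\Delta)$.

Otherwise, $n>H^{2/5}/2\ge H^{1/15}/(2\Delta)\ge\ln H/(30\Delta)$.

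**Part (b).** Decide whether to replace an arm only when it is first pulled. At most $n$ such decisions occur, so $|q(t)|\le(|t|+|1-t|)^n$ for complex $t$. In particular, $|q|<8$ on $|t|\le1/n$.

Let $d=\lceil\log_2(8/\gamma)\rceil$. By (F4), the Taylor polynomial of $q$ of degree $d$ is within $\gamma\le M(u+\Delta)$ of $q$ on $[0,1/(2n)]$. Applying (F1) to it gives $q'(0)\le8nd^2M(u+\Delta)$. With $\rho=H/n$, iteration from $u=\Delta$ yields
$$1\ge\gamma\,\big(\rho/(8d^2)\big)^{\lfloor1/\Delta\rfloor-1}.$$
If $8d^2\le\rho^{4/5}$, then $\gamma\le\rho^{-1/(10\Delta)}$. Otherwise $d>\rho^{2/5}/3\ge\ln\rho/(45\Delta)$, and $\gamma\le16\cdot2^{-d}\le16\rho^{-1/(65\Delta)}$. ∎

## B Task complexity of Signed-Vote

This appendix proves Theorem 3.

### B.1 The PAC guarantee

Consider a challenge involving $g^\star$, run on $N=\lceil2\gamma^{-2}\ln(G/\delta)\rceil$ tasks. Given the past, the outputs are independent and lie in $[-1,1]$. Each favors $g^\star$ by at least $\gamma$ in mean. By Hoeffding's inequality, $g^\star$ loses with probability at most $e^{-N\gamma^2/2}\le\delta/G$. It takes part in at most $G-1$ challenges, so a union bound gives the guarantee.

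### B.2 The tournament test

**Duels.** If two arms have means differing by $t$, each score has mean $t$. Let $y(t)$ be the mean result of their duel. This function is odd and increasing. With $s=2i+1$,
$$y'(t)=s\binom{2i}{i}4^{-i}(1-t^2)^i.$$
We have $\binom{2i}i4^{-i}\ge1/\sqrt{2s}$, and $(1-t^2)^i\ge1/2$ for $t^2\le1/s$. Hence
$$y(t)\ge t\sqrt s/3\qquad\text{for }0\le t\le1/\sqrt s.\tag{4}$$

**Mean output.** Define the Newman-type polynomial
$$W_j(y)=\prod_{k=0}^{\nu+j}\Big(\frac{y+2^{-k}}2\Big)^{2(j+1)}\ge0 .$$
Given the nominations, the output has mean $\epsilon\prod_eW_{j(e)}(y_e)$. Here $j(e)$ is the depth of the pair $e$, and $y_e$ is the mean duel result of its nominee. Averaging over nominations gives
$$F=Z\,\widetilde{\mathbb E}[\epsilon],\qquad Z=\prod_e\frac{W_{j(e)}(y_e)+W_{j(e)}(-y_e)}2 .$$
The number $Z$ does not depend on the nominations. Under $\widetilde{\mathbb E}$, the nominations are independent, and each has probability proportional to its weight $W_{j(e)}(y_e)$.

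**Sign.** Suppose the arms of a pair of depth $j$ differ in mean by at least $\Delta2^{-j-1}$. By (4), the better arm has $y\ge2^{-\nu-j}$. Every ratio $|2^{-k}-y|/(2^{-k}+y)$ is at most $1$. For some $k\in\{0,\dots,\nu+j\}$ we have $2^{-k}\le y\le2^{1-k}$, and that ratio is at most $1/3$. So $W_j(-y)\le9^{-j-1}W_j(y)$. Under $\widetilde{\mathbb E}$, the worse arm is nominated with probability at most $9^{-j-1}$.

Follow the path from a leaf of largest mean to the root. The two arms that meet at depth $j$ are determined by deeper nominations. Except with probability $9^{-j-1}$, the mean of their winner is within $\Delta2^{-j-1}$ of the larger of their means.

The losses sum to less than $\Delta$, and the failure probabilities sum to at most $1/8$. The champion therefore belongs to the better representation with probability at least $7/8$. So $F$ has the correct sign, and $|F|\ge3Z/4$.

**Margin and budget.** There are $\bar H^22^{-j}$ pairs of depth $j$. Also,
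$$W_j(|y|)\ge W_j(0)=2^{-(j+1)(\nu+j+1)(\nu+j+2)}.$$
Multiplying over pairs gives $Z\ge\exp(-CH^2\nu^2)$. Since $\nu\ge3$, the number of pulls is at most
$$s\bar H^2\sum_{j\ge0}2^{1-j}(j+1)(\nu+j+1)=s\bar H^2(8\nu+24)\le64sH^2\nu .$$
For $s=1$, this bound is $n_0$.

Now let $n_0\le n\le\Delta^{-2}$. Choose the largest odd $s\le\Delta^{-2}$ with $64sH^2\nu\le n$. Then $s+2\le3s\le\Delta^{-2}$, and $\nu$ is nonincreasing in $s$. By maximality, $n<192sH^2\nu$. Therefore
$$4^\nu\le\frac{144}{s\Delta^2}\le CH^2K\nu .$$
Using $\nu\le2^\nu$, we obtain $\nu\le C\ln(HK)$. This proves part (a).

### B.3 The power test

The mean output is
$$F(a,b)=\frac1{2H}\sum_h\left[\Big(\frac{1+a_h}2\Big)^{n_1}-\Big(\frac{1+b_h}2\Big)^{n_1}\right].$$
On $R$, we have $(1+b_h)/(1+\max a)\le1-\Delta/2$ for every $h$. Also, $H(1-\Delta/2)^{n_1}\le1/2$. The negative terms therefore sum to at most half of the largest positive term, so $F\ge2^{-n_1}/(4H)$. Since $F(b,a)=-F(a,b)$, this proves part (b). ∎
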